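# A Staircase Law for Truthful Spot-Checking: What an Instructor Gains by Reading the Peer Grades First

Claude

*Autonomous unpublished manuscript*

***Abstract*— A spot check in peer grading does two jobs: it pays the graders, and it corrects the grade. Wang, An, and Jiang optimize the checking probabilities for accuracy, but fix them before any grade is seen. We ask how much accuracy is gained when the check may depend on the submitted grades, provided that diligent and honest grading remains a dominant strategy. Suppose that $l$ heterogeneous peers grade an assignment, that the instructor can check a fraction $\kappa$ of the time, and that the least reliable peer is correct with odds $\rho$. If $\kappa>1/\rho$, the error exponent more than doubles and equals the one attainable with nonstrategic peers. If $\rho^{-m-1}<\kappa<\rho^{-m}$ for an integer $m\ge1$, the optimal policy divides the error by only $\exp((c+o(1))\,l^{2^{-m}})$. We determine the constant, give an explicit policy that attains it, and prove a matching bound for all truthful policies. There are thus infinitely many critical budgets, and one weak peer determines them all.**

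***Index Terms*— Dominant strategies, error exponents, peer grading, spot-checking.**

## I. Introduction

Peer grading lets a large class evaluate its own work, and spot-checking (SC) gives the graders a reason to do so carefully. In the model of Wang, An, and Jiang [1], the instructor checks each assignment with some probability. A checked assignment receives its correct grade and its diligent graders are paid. An unchecked assignment is decided by a weighted vote, and nobody is paid.

The policies of [1] are *blind*: the checking probability ignores the submitted grades. Most of the budget therefore goes to assignments on which the vote is already clear. It is tempting to check the close votes instead, and deployed systems allow staff to select checks by reviewer agreement [2]. But a peer is paid only when checked, so she reasons conditionally on a check. If the check depends on the other grades, this conditioning carries information about the true quality, and that information may outweigh her own observation.

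How much, then, can the instructor gain by reading the grades first while keeping honest grading dominant? We make three contributions.

1) We show that $1/\rho$ is a critical budget. Above it, truthfulness costs nothing in the error exponent (Theorem 1). Below it, the exponent is that of blind checking (Proposition 1).
2) Our main result determines the remaining gain, with its leading constant, between any two consecutive powers of $1/\rho$ (Theorem 2). Each time the budget falls by a factor $\rho$, the order of the logarithmic gain drops to its square root. Table I gives an example.
3) We show that, when there are many weakest peers, no fixed schedule of rewards and penalties removes this limitation (Theorem 3). It also persists when effort is unobservable. It disappears if some checks may go unpaid.

**TABLE I. Error rate with $l$ peers of reliability $3/4$**

| Policy and budget | Error rate |
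|---|---|
| Optimal truthful, $1/3<\kappa<1$ | $3^{-l/2}\,e^{O(\sqrt l)}$ |
| Optimal truthful, $1/9<\kappa<1/3$ | $(3/4)^{l/2}\,e^{-\Theta(l^{1/2})}$ |
| Optimal truthful, $1/27<\kappa<1/9$ | $(3/4)^{l/2}\,e^{-\Theta(l^{1/4})}$ |
| Optimal truthful, $1/81<\kappa<1/27$ | $(3/4)^{l/2}\,e^{-\Theta(l^{1/8})}$ |
| Blind, any fixed $\kappa<1$ | $(3/4)^{l/2}\,\Theta(l^{-1/2})$ |

Section II discusses earlier work, and Section III sets up the model. Section IV analyzes the incentives and the first critical budget. Section V proves the main result, Section VI varies the assumptions, and Section VII concludes.

## II. Related Work

### A. Spot-Checking

*1) Blind Mechanisms:* Jurca and Faltings [3] use occasional trusted reports to enforce honesty. Gao, Wright, and Leyton-Brown [4] show that checking with a fixed probability can make honest effort dominant. Wang, An, and Jiang [1] allocate such probabilities among assignments with heterogeneous graders in order to maximize accuracy.

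*2) Report-Sensitive Mechanisms:* The closest work is by Zarkoob, Fu, and Leyton-Brown [5]. They introduce report-dependent checks under dominant-strategy incentives and minimize the workload needed to induce honest effort. Our policies correspond to their "uniform" mechanisms, in which all graders of an assignment are checked together. They find that declining to use an available check can save work when the two signals have unequal prior probabilities. When the signals are equally likely, blind checking is already optimal for their objective. They do not optimize the accuracy of the final grade.

### B. Elicitation When Reports Affect Decisions

Scoring rules can lose their incentive properties when reports determine which outcome is observed [6]. Chen *et al.* [7] restore these properties by randomizing the decision and rescaling the scores. Zhang *et al.* [8] use a report-independent floor on audit probabilities when verifying the explanations of a language model. Kattwinkel and Winter [9] design optimal Bayesian voting mechanisms for jurors who are biased toward one decision. Our problem has fixed rewards, many informed agents, and dominant-strategy constraints.

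### C. Aggregation

Log-odds weights are optimal for independent votes [10]. Without incentives, the best cases to check are those with the least decisive posterior, which is Chow's reject rule [11]. That such an option improves error exponents is classical [12], and the nonstrategic benchmark in Theorem 1 is of this kind.

In summary, [1] optimizes accuracy over blind policies, [5] optimizes workload over report-sensitive policies, and [11], [12] ignore incentives. To our knowledge, the optimal accuracy of truthful report-sensitive checking has not been determined before.

## III. Model

We consider one assignment with quality $q$, uniform on $\{-1,1\}$, and $l$ peers. In a class with $n$ assignments and $K$ checks, the policy is run separately on each assignment with budget $\kappa=K/n$.

*Peers:* Peer $i$ may pay a cost $c_i\ge0$ to observe a signal that equals $q$ with probability $p_i\in(1/2,1)$. Signals are independent given $q$. She then reports $z_i\in\{-1,1\}$. She receives $r_i>0$ if the assignment is checked, she was diligent, and her report is correct. Otherwise she receives nothing.

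This is the reliability-dependent utility of [1, footnote 1]. The other utility in [1] pays for diligence regardless of correctness, and it makes our question trivial. Against fixed reports of the others, a peer would choose whichever report is more likely to trigger a check, so only blind policies would be truthful.

*Instructor:* A *policy* is any function $x:\{-1,1\}^l\to[0,1]$. On reports $z$, the instructor checks with probability $x(z)$, and a check reveals $q$. The policy is *truthful* if, for every peer, observing and reporting her signal is a best response to all strategies of the others. Put
$$w_i=2p_i-1,\qquad \rho_i=\frac{p_i}{1-p_i},\qquad \lambda_i=\ln\rho_i,\qquad L(z)=\sum_i\lambda_iz_i .$$

Let $P_q$ be the law of the signals given $q$, let $\bar P=(P_1+P_{-1})/2$, and let $U$ be the uniform law on $\{-1,1\}^l$. Then $L=\ln(P_1/P_{-1})$. An unchecked assignment receives the Bayes-optimal grade $\operatorname{sgn}L(z)$, where $\operatorname{sgn}0=1$. Our lower bounds on error therefore hold for every aggregation rule.

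*Instructor's Objective:* Define the Chernoff and Stein exponents
$$C=-\tfrac12\sum_i\ln(1-w_i^2),\qquad S=\sum_i\lambda_iw_i .$$
Since $w_i=\tanh(\lambda_i/2)$ and $\ln\cosh t<t\tanh t$ for $t>0$, we have $S>2C$. Using $\sqrt{P_1P_{-1}}=e^{-C}U$, the probability of a wrong final grade under honest grading is
$$\mathcal E(x)=\mathbb E_{\bar P}\Big[\frac{1-x}{1+e^{|L|}}\Big]=\frac{e^{-C}}2\,\mathbb E_U\big[(1-x)e^{-|L|/2}\big]. \tag{1}$$
The instructor seeks
$$\mathcal E^*(\kappa)=\min\{\mathcal E(x):\ x\text{ truthful},\ \mathbb E_{\bar P}\,x\le\kappa\}.$$

*Asymptotic Setting:* We let $l\to\infty$ with $\kappa<1$ fixed, under two assumptions.

1) There is a constant $\eta\in(0,\kappa)$ with $c_i/(p_ir_i)\le\eta$ for all $i$. That is, the budget suffices for blind checking to motivate everyone.
2) There are constants with $1>\bar p\ge p_1\ge\dots\ge p_l\ge\underline p>1/2$. Moreover, $p_l\to\underline p$, and $p_n\to\bar p$ whenever $n=o(l)$.

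The second assumption holds for identical peers. It also holds almost surely for reliabilities sampled independently from a distribution whose support has minimum $\underline p$ and maximum $\bar p$. We write $\rho=\underline p/(1-\underline p)$. Implicit constants never depend on $l$, and $O_P$, $o_P$ denote orders in probability.

We use the Berry–Esseen theorem in the following form [13]. A sum of independent, uniformly bounded variables with total variance $V$ has a distribution function within $O(V^{-1/2})$ of the normal one with the same mean and variance.

In particular, under $U$, the sum $L$ lies in any unit interval with probability $O(l^{-1/2})$, and in a sufficiently long fixed interval around $0$ with probability $\Omega(l^{-1/2})$. By (1), the best blind policy $x\equiv\kappa$ has error $\Theta(e^{-C}/\sqrt l)$.

## IV. Problem Analysis

We first describe the truthful policies and derive two rules for working with them. We then give an example and locate the first critical budget.

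### A. Incentive Analysis

A peer's pure *reporting rule* is *sincere* (report the signal), *inverted* (report its negative), or *constant*. A peer who makes no effort has only the constant rules. For a profile $\pi$ of rules, $\mathbb E_{\pi,q}$ denotes expectation over the resulting reports when the quality is $q$. With peer $i$ understood, $x(\cdot,\sigma)$ is the policy with her report set to $\sigma$.

**Lemma 1:** A policy is truthful if and only if, for every peer $i$ and every profile $\pi$ of the others, the numbers $X_q=\mathbb E_{\pi,q}\,x(\cdot,q)$ satisfy
$$X_q\ge X_{-q}/\rho_i\quad(q=\pm1), \tag{2}$$
$$(X_1+X_{-1})/2\ge c_i/(p_ir_i). \tag{3}$$

*Proof:* By linearity, it suffices to consider pure strategies. A diligent peer's expected payment is $r_ip_i(X_1+X_{-1})/2$ if she is sincere, and $r_i(1-p_i)(X_1+X_{-1})/2$ if she inverts. It is $r_iX_q/2$ if she always reports $q$. Sincerity is best among these exactly when (2) holds. It is at least as good as making no effort exactly when (3) holds. □

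### B. Useful Rules

*1) Reversal Rule:* For a truthful policy, any peer $i$, any profile $\pi$ of the others, and any signs $q,\sigma$,
$$\mathbb E_{\pi,q}\,x(\cdot,\sigma)\ \ge\ \rho_i^{-1}\,\mathbb E_{\pi,-q}\,x(\cdot,-\sigma). \tag{4}$$
For $\sigma=q$ this is (2). For $\sigma=-q$, apply (2) after exchanging the sincere and inverted rules in $\pi$, which exchanges the two qualities. By averaging, (4) also holds for a random profile drawn independently of the quality and the signals.

*2) Mixing Rule:* Let $q=\pm1$, $a\in\{0,1\}$, and $b\in[-a,1]$. For peer $n$, set $\alpha=(a+b)/2$ and $\mu=qw_n(a-b)/2$. The random rule $R(q,a,b)$ is sincere with probability $\alpha$, and is the constant $\pm1$ with probability $(1-\alpha\pm\mu)/2$. These are probabilities because $\alpha\ge0$ and $\alpha+|\mu|\le\max\{a,b\}\le1$. The report has mean
$$qaw_n\ \text{ under quality }q,\qquad -qbw_n\ \text{ under quality }-q. \tag{5}$$

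### C. Manipulability of Checking on Disagreement

Take two peers of reliability $3/4$ and reward $1$. Suppose that the instructor always checks a disagreement, and checks an agreement with probability $0.1$. Let the second peer always report $1$. If the first peer observes $1$, reporting it earns $0.75\times0.1=0.075$, whereas lying earns $0.25\times1=0.25$. The natural policy is therefore not truthful.

### D. The First Critical Budget

**Theorem 1:** If $\kappa>1/\rho$, then $-\ln\mathcal E^*(\kappa)=S+O(\sqrt l)$. For every fixed $\kappa<1$, every policy within budget, truthful or not, has error at least $e^{-S-O(\sqrt l)}$.

*Proof:* Under $P_q$, the variable $qL$ has mean $S$ and variance $O(l)$. By Chebyshev's inequality, $\bar P(\,||L|-S|\ge A\sqrt l\,)=O(A^{-2})$.

Choose $A$ so that this probability is at most $(1-\kappa)/2$. Then (1) gives $\mathcal E(x)\ge\frac{1-\kappa}4e^{-S-A\sqrt l}$ for every policy within budget.

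Now let $\beta=\max\{\eta,1/\rho\}<\kappa$, and choose $A$ so that the probability is at most $\kappa-\beta$. Set $x=1$ where $|L|\le S-A\sqrt l$, and $x=\beta$ elsewhere. This policy is within budget and has error at most $e^{-S+A\sqrt l}$. Its values lie in $[\beta,1]$, so (2) and (3) hold. □

Below this budget, the exponent falls from $S$ to $C$. The next bound holds for every $l$.

**Proposition 1:** If $\epsilon=1-\rho_l\kappa>0$, then
$$\mathcal E^*(\kappa)\ge\frac\epsilon2\exp\Big(-C-\tfrac12\sqrt{\textstyle\sum_i\lambda_i^2/\epsilon}\Big).$$

*Proof:* Let the first $l-1$ peers use $R(q,1,0)$ independently. Their reports have the honest law under quality $q$ and are uniform under quality $-q$. Apply (4) to peer $l$, and average over the joint law of $q$ and her signal $\sigma$. This gives $\kappa\ge\mathbb E_Ux/\rho_l$, so $\epsilon':=\mathbb E_U(1-x)\ge\epsilon$.

By Cauchy–Schwarz, $|L|$ has mean at most $(\sum_i\lambda_i^2/\epsilon')^{1/2}$ under the probability measure $(1-x)U/\epsilon'$. Jensen's inequality in (1) finishes the proof. □

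## V. Asymptotically Optimal Spot-Checking

The idea is to iterate the argument of Proposition 1. In suitable units, a vote margin $t$ could have been produced by about $t$ sincere peers among many constant reporters. Under the opposite quality, the same profile would produce a margin of about $\sqrt t\,|G|$, where $G$ is standard normal. The checking probability can therefore fall by at most a factor $\rho$ each time the margin is squared. Section V-A states the resulting law, and Sections V-B to V-D prove it.

### A. The Staircase Law

Let $\bar\lambda=\ln(\bar p/(1-\bar p))$, and define
$$\gamma=\frac{\bar\lambda}{\sinh\bar\lambda},\qquad y_i=\frac{\lambda_i}\gamma,\qquad v_i=y_i^2(1-w_i^2),\qquad t_0=\frac12\sum_iv_i,\qquad t_j=t_0^{\,2^{-j}}.$$
Thus $t_j=\Theta(l^{2^{-j}})$. The normalized margin is $\Lambda=L/\gamma=\sum_iy_iz_i$. Because $\lambda/\sinh\lambda$ is decreasing,
$$\frac{v_i}{2y_iw_i}=\frac{\lambda_i}{\gamma\sinh\lambda_i}\ge1. \tag{6}$$
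This ratio tends to $1$ uniformly over $i\le N$ whenever $N=o(l)$.

Let $G,G_1,G_2,\dots$ be independent standard normal variables. Set $W_0=1$ and $W_j=\sqrt{W_{j-1}}\,|G_j|$. For $m\ge1$, let $F_m$ be the distribution function of $W_m$, and put
$$\Gamma_m(\beta,u)=\beta^{m+1}+(1-\beta)\beta^mF_m(u).$$
For $\beta\in(0,1)$, this is continuous and strictly increasing in $u>0$, with range $(\beta^{m+1},\beta^m)$.

**Theorem 2:** Let $m\ge1$ and $\rho^{-m-1}<\kappa<\rho^{-m}$. Let $u^*$ be the unique solution of $\Gamma_m(1/\rho,u^*)=\kappa$. Then
$$-\ln\mathcal E^*(\kappa)=C+\Big(\frac{\gamma u^*}2+o(1)\Big)t_m .$$

For example, take $\kappa=0.2$ and $l$ peers of reliability $0.9$. Theorem 1 gives error $9^{-0.8l}e^{O(\sqrt l)}$, where $9^{-0.8}\approx0.17$. Now add one peer of reliability $0.6$ who must also be kept truthful. Then $\rho=3/2$ and $m=3$, so the optimal error becomes $0.6^l\,e^{-\Theta(l^{1/8})}$. One additional informative grader makes the optimum exponentially worse. This cannot happen under blind checking.

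### B. The Checking Policy

Fix $u<u^*$ close enough to $u^*$, and then $\beta\in(1/\rho,1)$ close enough to $1/\rho$, that
$$\eta<\kappa':=\Gamma_m(\beta,u)<\kappa .$$

For $t\ge0$, define
$$\psi_j(t)=\mathbb P\Big(t\prod_{i=1}^j|G_i|^{2^i}\le1\Big)=\mathbb P\big(tW_j^{2^j}\le1\big).$$
Then $\psi_0$ is the indicator of $[0,1]$. For $j\ge1$, the function $\psi_j$ decreases continuously from $\psi_j(0)=1$ to $\psi_j(\infty)=0$. Squaring the defining inequality gives
$$\psi_{j+1}(t)=\mathbb E\,\psi_j(\sqrt t\,|G|). \tag{7}$$

Heterogeneous peers require a second statistic, $H(z)=\sum_i\frac{v_i}{2w_i}z_i$. Its weights are chosen so that reversing the quality shifts its mean by at most the variance of $\Lambda$. For $z\in\mathbb R^l$, let
$$d(z)=\max\{|\Lambda(z)|,\ |H(z)|-l^{5/6}\},\qquad T_j=(ut_m)^{2^j},\qquad \phi_j(z)=\psi_j\big(d(z)/T_j\big).$$

> **Algorithm 1: Staircase Spot-Checking**
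>
> **Input:** The reports $z$. **Output:** The checking probability $x(z)$.
>
> 1. If $d(z)\le T_0$, return $1$.
> 2. Otherwise, return
> $$\tilde x(z)=\beta^{m+1}+(1-\beta)\Big[\sum_{j=0}^{m-1}\beta^j\phi_j(z)+\beta^m\max\{\phi_m(z),F_m(u)\}\Big].$$

The formula defines $\tilde x$ for all $z$, and $\kappa'\le\tilde x\le x\le1$. Where $d\le T_0$, we have $\phi_0=1$ and $\phi_j\ge\psi_j(T_0/T_j)\to1$ for $j\ge1$. Hence $\sup|x-\tilde x|=o(1)$.

### C. Policy Property Analysis

Fix a peer $i$, a profile of the others, and a sign $q$. Let $Z$ be the report vector when the quality and peer $i$'s report both equal $q$. Let $Z'$ be the vector when both equal $-q$.

**Lemma 2:** For $0\le j<m$, we have $\mathbb E\phi_{j+1}(Z)\ge\mathbb E\phi_j(Z')-o(1)$, uniformly over these choices.

*Proof:* Let $V$ be the sum of $v_n$ over the other peers whose rules are not constant. Both $\Lambda(Z)$ and $\Lambda(Z')$ have variance $V$, and both $H(Z)$ and $H(Z')$ have variance $O(V)$. Consequently,
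$$d(Z)=d(\mathbb EZ)+O_P(\sqrt V),\qquad d(Z')=d(\mathbb EZ')+O_P(\sqrt V). \tag{8}$$

When the quality is reversed, a nonconstant peer $n$ shifts the mean of $H$ by $v_n$. She shifts the mean of $\Lambda$ by $2y_nw_n$, which is at most $v_n$ by (6). Peer $i$ contributes $O(1)$. Hence
$$d(\mathbb EZ)\le d(\mathbb EZ')+V+O(1). \tag{9}$$

Suppose that the claim fails by a fixed amount along a sequence of choices. Pass to a subsequence on which $V/T_{j+1}\to\bar V$ and $d(\mathbb EZ')/T_{j+1}\to\bar d$, with limits in $[0,\infty]$. Recall that $T_{j+1}=T_j^2$. We first show that
$$\limsup\mathbb E\phi_j(Z')\le\psi_{j+1}(\bar V). \tag{10}$$

This is trivial if $\bar V=0$. Otherwise $V\to\infty$. Among intervals of a given length, a normal law gives most mass to the one centered at its mean. Berry–Esseen therefore yields
$$\mathbb P(|\Lambda(Z')|\le t)\le\mathbb P(\sqrt V|G|\le t)+o(1)$$
uniformly in $t$. Now $d\ge|\Lambda|$, and $\psi_j$ is a mixture of indicators of intervals $[0,t]$. Together with (7), this proves (10).

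*Case 1 ($\bar V=\infty$):* By (10), $\mathbb E\phi_j(Z')\to0$.

*Case 2 ($\bar V<\infty$, $\bar d>0$):* By (8), $d(Z')/T_j\to\infty$ in probability. Again $\mathbb E\phi_j(Z')\to0$.

*Case 3 ($\bar V<\infty$, $\bar d=0$):* By (8) and (9), $d(Z)/T_{j+1}\le\bar V+o_P(1)$. Continuity and monotonicity give $\liminf\mathbb E\phi_{j+1}(Z)\ge\psi_{j+1}(\bar V)$, which we compare with (10).

Each case contradicts the assumed failure. □

**Proposition 2:** For large $l$, Algorithm 1 is truthful, is within budget, and has error at most $\exp(-C-\gamma ut_m/2)$.

*Proof:* *Truthfulness:* Condition (3) holds because $x\ge\kappa'>\eta$. By Lemma 2,
$$\begin{aligned}\mathbb E\tilde x(Z)&\ge\beta^{m+1}+(1-\beta)\sum_{j=1}^m\beta^j\,\mathbb E\phi_j(Z)\\&\ge\beta\Big[\beta^m+(1-\beta)\sum_{j=0}^{m-1}\beta^j\,\mathbb E\phi_j(Z')\Big]-o(1)\ \ge\ \beta\,\mathbb E\tilde x(Z')-o(1).\end{aligned}$$
Thus $X_q\ge\beta X_{-q}-o(1)$ uniformly. Since $X_{-q}\ge\kappa'$ and $\beta>1/\rho\ge1/\rho_i$, condition (2) holds exactly for large $l$.

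*Budget:* Under $P_q$, we have $|\mathbb EH|=t_0$, and $|\mathbb E\Lambda|\le t_0$ by (6). Hence $d/t_0\to1$ in probability. As $T_m=u^{2^m}t_0$, it follows that $\phi_m\to F_m(u)$ and $\phi_j\to0$ for $j<m$, in probability. Therefore $\mathbb E_{\bar P}\,x\to\kappa'<\kappa$.

*Error:* If $x(z)<1$, then $|L(z)|>\gamma ut_m$ or $|H(z)|>l^{5/6}$. By Hoeffding's inequality, the latter event has $U$-probability $e^{-\Omega(l^{2/3})}$. Since $t_m=O(\sqrt l)$, the bound follows from (1). □

Letting $u\uparrow u^*$ proves that the rate in Theorem 2 is attainable.

### D. Optimality Analysis

An arbitrary policy need not be a function of the margin. We therefore construct a chain of laws on whole report vectors.

Fix $k\ge1$. In Lemmas 3 and 4, the objects $P_q,U,L,\Lambda$ refer to the first $l-k$ peers. A profile is *plain* if it uses only sincere and constant rules. We write $\mathrm{KL}$ for relative entropy and $\Rightarrow$ for convergence in distribution.

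**Lemma 3:** For large $l$, there are random report vectors $Z^0,\dots,Z^{m+1}$ with $Z^0\sim P_1$, increasing $\sigma$-fields $\mathcal F_j$, and $\mathcal F_j$-measurable variables $Y_j$ with the following properties for $1\le j\le m+1$.

1) Given $\mathcal F_{j-1}$, there are a sign $q_j$ and a mixture of plain profiles whose reports have the conditional law of $Z^{j-1}$ under quality $q_j$, and that of $Z^j$ under quality $-q_j$.
2) $|Y_j|/t_j\Rightarrow W_j$ and $\Lambda(Z^j)=Y_j+o_P(t_j)$.
3) $\mathrm{KL}(\operatorname{law}Z^j\,\|\,U)=O(\ln^7l)$.

The proof is in the Appendix.

**Lemma 4:** Fix $\beta\in(0,1)$, $\delta\ge0$, and $0<u<u'$. Suppose that $f_0,\dots,f_{m+1}:\{-1,1\}^{l-k}\to[0,1]$ satisfy
$$\mathbb E_{\pi,q}f_{j-1}\ge\beta\,\mathbb E_{\pi,-q}f_j-\delta, \tag{11}$$
$$\mathbb E_U\big[(1-f_j)e^{-|L|/2}\big]=O(e^{-\gamma u't_m/2}) \tag{12}$$
for $1\le j\le m+1$, both signs $q$, and all plain profiles $\pi$. Then, for both $q$,
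$$\mathbb E_{P_q}f_0\ge\Gamma_m(\beta,u)-(m+1)\delta-o(1).$$

*Proof:* The hypotheses are invariant under $z\mapsto-z$, so we may take $q=1$. Put
$$h_j=(1-f_j)\,\mathbf 1\{|\Lambda|\le(u+u')t_m/2\},\qquad \tau=\gamma(u'-u)t_m/4 .$$
By (12), $\mathbb E_Uh_j=O(e^{-\tau})$. The entropy inequality [14] states that $\mathbb E_Qh\le\mathrm{KL}(Q\|U)+\ln\mathbb E_Ue^h$ for every law $Q$ and function $h$. With property 3 of Lemma 3, it gives
$$\tau\,\mathbb Eh_j(Z^j)\le O(\ln^7l)+\ln(1+e^\tau\mathbb E_Uh_j)=O(\ln^7l).$$
Since $\tau$ grows as a power of $l$, we obtain $\mathbb Eh_j(Z^j)\to0$.

Let $\mathcal A=\{|Y_m|\le ut_m\}\in\mathcal F_m$. By property 2, $\mathbb P(\mathcal A)\to F_m(u)$. Up to events of vanishing probability, the indicator in $h_m(Z^m)$ equals $1$ on $\mathcal A$. Likewise, the indicator in $h_{m+1}(Z^{m+1})$ equals $1$ everywhere, because $t_{m+1}=o(t_m)$. Therefore
$$\mathbb E[f_m(Z^m);\mathcal A]\to F_m(u),\qquad \mathbb E[f_{m+1}(Z^{m+1});\mathcal A^c]\to1-F_m(u).$$

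Property 1 and (11) give
$$\mathbb E[f_{j-1}(Z^{j-1})\mid\mathcal F_{j-1}]\ge\beta\,\mathbb E[f_j(Z^j)\mid\mathcal F_{j-1}]-\delta .$$
Using this for $j=m+1$ on $\mathcal A^c$, we get
$$\mathbb Ef_m(Z^m)\ge F_m(u)+\beta(1-F_m(u))-\delta-o(1).$$
Using it for $j=1,\dots,m$, we get $\mathbb Ef_0(Z^0)\ge\beta^m\,\mathbb Ef_m(Z^m)-m\delta$. The two bounds together prove the lemma. □

*Proof of Theorem 2:* Only optimality remains. Suppose that, for some $u'>u^*$ and infinitely many $l$, a truthful policy within budget satisfies
$$\mathcal E(x)\le\exp(-C-\gamma u't_m/2). \tag{13}$$

Fix $u\in(u^*,u')$ and $\beta<1/\rho$, and take $k=1$. For a sign $\sigma$, let $f_j(z)=x(z,(-1)^j\sigma)$. Since $\rho_l\to\rho$, the reversal rule for peer $l$ gives (11) with $\delta=0$ for large $l$. Equations (1) and (13) give (12), because fixing one report changes both $U$ and $e^{-|L|/2}$ by bounded factors.

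Lemma 4 yields $\mathbb E_{P_q}x(\cdot,\sigma)\ge\Gamma_m(\beta,u)-o(1)$ for all $q$ and $\sigma$. The expected checking probability is a convex combination of these four numbers, so $\kappa\ge\Gamma_m(\beta,u)$. Letting $\beta\uparrow1/\rho$ gives $\kappa\ge\Gamma_m(1/\rho,u)>\kappa$, a contradiction. □

## VI. Other Payments and Incentive Requirements

### A. General Rewards and Penalties

The proof above used a particular payment, and it used opponents who invert their signals. When there are many weak peers, neither is needed.

**Theorem 3:** Let $m,\kappa,u^*$ be as in Theorem 2, and suppose that $p_{l-k}\to\underline p$ for every fixed $k$. Let a peer receive $r^0$ if unchecked, $r^+$ if checked and correct, and $r^-$ if checked and wrong, where these are any real constants with $r^+>r^-$. Require only that reporting an observed signal is a best response to every plain profile. Then every policy within budget satisfies
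$$-\ln\mathcal E(x)\le C+(\gamma u^*/2+o(1))\,t_m .$$

*Proof:* Suppose that (13) holds infinitely often for some $u'>u^*$. Fix $u\in(u^*,u')$, $\beta<1/\rho$, an integer $k$, and a sign $q^*$.

Let the last $k$ peers report a random constant vector $\Xi$. It is distributed as their signals would be under quality $q^*$, but is drawn independently of the actual quality. Set $f(z)=\mathbb E\,x(z,\Xi)$, so that $\mathbb E_{P_{q^*}}f=\mathbb E_{P_{q^*}}x$.

For a plain profile $\pi$ of the first $l-k$ peers, put $g_q(\Xi)=\mathbb E_{\pi,q}\,x(\cdot,\Xi)$ and $\bar g_q=\mathbb E_{\pi,q}f$. The $k$ variables $\mathbb E[g_q\mid\Xi_i]-\bar g_q$ are projections of $g_q-\bar g_q$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $1/4$. For some $i$, the variances for both values of $q$ are at most $1/(2k)$. Each value of $\Xi_i$ has probability at least $1-\bar p$, so
$$\mathbb E[g_q\mid\Xi_i=\sigma]=\bar g_q+O(k^{-1/2})\quad\text{for all }q,\sigma .$$

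After observing signal $q$, this peer's advantage from reporting $q$ rather than $-q$ is thus
$$(r^+-r^-)\big(p_i\bar g_q-(1-p_i)\bar g_{-q}\big)+O(k^{-1/2}).$$
The advantage is nonnegative. Hence, for large $l$, (11) holds with every $f_j=f$ and $\delta=O(k^{-1/2})$. Since $k$ is fixed, (12) follows from (13) as before.

Applying Lemma 4 for both values of $q^*$ gives $\kappa\ge\Gamma_m(\beta,u)-O(k^{-1/2})$. Letting $k\to\infty$ and then $\beta\uparrow1/\rho$ gives a contradiction. □

### B. Unobservable Effort

In [5], a checked report that matches the instructor's grade is paid whether or not its author made an effort.

**Proposition 3:** Under this payment, consider identical peers with parameters $p,c,r$, and suppose that $x_0:=2c/(r(2p-1))<\kappa$. Then Theorems 1 and 2 give the optimal error, with $\kappa$ replaced by $(\kappa-x_0)/(1-x_0)$.

*Proof:* The best deviations are constant reports made without effort. Truthfulness is therefore equivalent to $pX_q-(1-p)X_{-q}\ge2c/r$ for both $q$ and all profiles. This is exactly (2) for the function $x'=(x-x_0)/(1-x_0)$.

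Applying (2) twice against constant reports gives $x'(z)\ge x'(z)/\rho^2$, so $x'\ge0$. Thus $x'$ ranges over the truthful policies of Section III with zero costs. Its budget is as stated, and $\mathcal E(x)=(1-x_0)\,\mathcal E(x')$. □

### C. Unpaid Checks and Equilibrium Incentives

**Proposition 4:** In the model of Section III, the optimal error is $e^{-S+O(\sqrt l)}$ for every $\kappa\in(\eta,1)$ under either of the following relaxations.

1) The instructor may check an assignment without paying its graders.
2) Diligent and honest grading need only be a Bayes–Nash equilibrium.

*Proof:* Theorem 1 supplies the lower bound on error. For the upper bound, use the policy in its proof with $\beta=\eta$. In the first case, let a check count for payment with probability $\eta/x(z)$. Peers then face the blind policy $\eta$. In the second case, $x(z)=x(-z)$ implies $X_1=X_{-1}\ge\eta$ against sincere peers, so (2) and (3) hold for that profile. □

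## VII. Conclusion

When every check pays the graders and honesty must be dominant, the value of reading the grades changes at each power of $1/\rho$. We determined this value, with its leading constant, between consecutive critical budgets. The results suggest two remedies for a small budget: exclude the weakest graders, or separate the checks that pay from the checks that correct. Either can reduce the error exponentially.

There are three limitations.

1) Theorem 2 is asymptotic, and its later steps require very large loads to be visible. Proposition 1 holds for every load, but we report no experiments.
2) We have not determined the rate at the critical budgets $\kappa=\rho^{-m}$ themselves.
3) We assume a uniform prior, an error-free instructor, and a separate policy for each assignment. Policies that link a peer's checks across assignments are not covered.

## Appendix: Proof of Lemma 3

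Write $\omega=\ln l$. Let $N_0=l-k$, and let $N_j=\lfloor t_j^2/\omega^4\rfloor$ for $1\le j\le m+1$. Then $N_j=o(N_{j-1})$, and each $N_j$ eventually exceeds a fixed positive power of $l$.

Step $j$ works on the block $B_j=\{N_j+1,\dots,N_{j-1}\}$. Let $Z^0\sim P_1$. Let $\mathcal F_j$ be generated by the coordinates $Z_n^j$ with $n>N_j$, and put $Y_j=\sum_{n>N_j}y_nZ_n^j$. In particular, $\mathcal F_0$ is trivial and $Y_0=0$.

*Construction of Step $j$:* Abbreviate
$$N=N_{j-1},\quad N'=N_j,\quad D=|Y_{j-1}|,\quad q_j=\operatorname{sgn}Y_{j-1},\quad \Delta=\sum_{n\in B_j}\frac\omega{\sqrt n}\le2\omega\sqrt N .$$
Set $a=1$ if $j=1$, and $a=0$ otherwise. Each peer $n>N$ reports the constant $Z_n^{j-1}$. Each peer $n\le N'$ independently draws a rule from $R(q_j,a,0)$.

Inside $B_j$, the rules are drawn with feedback that steers the margin toward zero, as in a discrete Brownian bridge. Start from $Q_N=(D-\Delta)/N$. For $n=N,N-1,\dots,N'+1$, do the following.

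1) Put $e_n=Q_n+\omega/\sqrt n$. Call $e_n$ *admissible* if $|e_n|\le\omega^3/\sqrt n$ and, when $j\ge2$, also $e_n\ge0$.
2) Put $b_n=e_n/(y_nw_n)$ if $e_n$ is admissible, and $b_n=0$ otherwise. For large $l$, we have $b_n\in[-a,1]$. Draw peer $n$'s rule from $R(q_j,a,b_n)$.
3) Let $\xi_n$ be $q_jy_n$ times the mean report of the drawn pure rule under quality $-q_j$. Put
$$\zeta_n=\xi_n+y_nw_nb_n,\qquad Q_{n-1}=Q_n+\frac{\zeta_n}{n-1}.$$

By (5), the $\zeta_n$ are bounded martingale differences. The procedure draws a plain profile without consulting the signals on which it will be run. Let $Z^j$ be its report vector on fresh signals under quality $-q_j$. The coordinates above $N$ are copied, so $\mathcal F_{j-1}\subseteq\mathcal F_j$. Given $\mathcal F_j$, the coordinates $n\le N'$ of $Z^j$ are independent and uniform.

*Property 1:* The claim for quality $-q_j$ holds by definition. Under quality $q_j$, reveal the rules and reports one peer at a time, in decreasing order. By (5), each report with $n\le N$ has conditional mean $q_jaw_n$, whatever the value of $b_n$. Given $\mathcal F_{j-1}$, these reports are therefore independent with those means. This is the law $P_1$ when $j=1$, and the conditional law of $Z^{j-1}$ when $j\ge2$.

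*Property 3:* Consider a coordinate $n>N_j$ of $Z^j$ in the step that generated it. Given all earlier rules and reports, its mean has absolute value $|b_n|w_n=O(\omega^3/\sqrt n)$. The same bound then holds given only the coordinates above $n$. The remaining coordinates are independent and uniform. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a uniform sign. The chain rule bounds the total by $\sum_{n\le l}O(\omega^6/n)=O(\omega^7)$.

*Property 2:* We use induction on $j$. We show that the feedback is admissible with high probability, and then estimate the mean and variance of $Y_j$.

Since $\sum_{i>n}(i-1)^{-2}\le2/n$, the Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-2le^{-\Omega(\omega^2)}$,
$$|Q_n-Q_N|\le\omega/\sqrt n\qquad(N'\le n\le N). \tag{14}$$

If $j=1$, then $D=0$ and $|Q_N|\le2\omega/\sqrt N$. So (14) gives $|e_n|\le4\omega/\sqrt n$.

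If $j\ge2$, then $\sqrt N\sim t_{j-1}/\omega^2$, so $\Delta=o(t_{j-1})$. By induction, $D/t_{j-1}\Rightarrow W_{j-1}$, which is almost surely positive and finite. Hence $\Delta\le D\le\sqrt\omega\,t_{j-1}$ with probability $1-o(1)$. In that event, $0\le Q_N=O(\omega^{5/2}/\sqrt N)$, and (14) gives $0\le e_n\le\omega^3/\sqrt n$.

In both cases, every $e_n$ is admissible on an event of probability $1-o(1)$. This event is determined by $\mathcal F_{j-1}$ and the drawn rules. We condition on these and work on the event. Then $q_jY_j$ is $D$ plus a sum of independent bounded variables.

*Mean:* The identity $(n-1)Q_{n-1}=nQ_n-Q_n+\zeta_n$ telescopes. Since $\xi_n=\zeta_n-e_n$, the conditional mean of $q_jY_j$ is
$$D+\sum_{n\in B_j}\xi_n=NQ_N+\sum_{n\in B_j}(\zeta_n-Q_n)=N'Q_{N'} .$$
By (14), its absolute value is at most $N'|Q_N|+\omega\sqrt{N'}$. The first term is at most $2\omega\sqrt{N'}$ if $j=1$, and at most $N'D/N=O(\sqrt\omega)$ if $j\ge2$. Since $\omega\sqrt{N'}\le t_j/\omega$, the mean is $o(t_j)$.

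*Variance:* The conditional variance $V_j$ is the sum of $v_n$ over the sincere peers in $B_j$. Viewed as a function of the random rules, it differs from
$$\widehat V_j=\sum_{n\in B_j}v_n(a+b_n)/2$$
by a sum of at most $N$ bounded martingale differences. That difference is $O_P(\sqrt N)=o_P(t_{j-1})$.

For $j=1$, we have
$$\widehat V_1=\tfrac12\sum_{n\in B_1}v_n+O(\omega\sqrt l)=(1+o(1))\,t_0 .$$
For $j\ge2$, every index in $B_j$ is at most $N_1=o(l)$. By (6) and (14),
$$\begin{aligned}\widehat V_j=\sum_{n\in B_j}\frac{v_n}{2y_nw_n}\,e_n&=(1+o(1))\big((N-N')Q_N+O(\omega\sqrt N)\big)\\&=(1+o(1))D+o(t_{j-1}).\end{aligned}$$
In both cases $V_j/t_{j-1}\Rightarrow W_{j-1}$. In particular, $V_j\to\infty$ in probability.

Finally, apply Berry–Esseen conditionally, and recall that $t_j=\sqrt{t_{j-1}}$. This gives $|Y_j|/t_j\Rightarrow\sqrt{W_{j-1}}\,|G_j|=W_j$. The uniform coordinates contribute $\Lambda(Z^j)-Y_j=O_P(\sqrt{N_j})=o_P(t_j)$, which completes the induction. □
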